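# Finite compensation for randomly scheduled queues with independent arrivals: the alternating Bernoulli pair is the only coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ discrete-time queues with mutually independent, arbitrarily distributed batch arrivals. In every slot a random set of queues, drawn i.i.d. and independently of the state and the arrivals, may serve one job each. For two queues that share one server and have Bernoulli arrivals, the equilibrium distribution is known to be a sum of three product forms. We show that this example is isolated. If the equilibrium distribution of a stable system is a finite sum of geometric product forms, or merely has a meromorphic generating function, then the system splits into independent single queues and copies of this example. The same holds for finite sums of products of arbitrary sequences, provided that no arrival generating function lies in an explicit class of irrational algebraic functions. The proof rests on a sharp inequality for the third compensation term.

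## 1 Introduction

The compensation approach of Adan, Wessels and Zijm [2] builds the equilibrium distribution of a random walk from product forms $\gamma^m\delta^n$, each correcting the boundary error of the previous one. Usually the outcome is an infinite series, whose generating function is meromorphic, as Cohen [7] showed. Occasionally the procedure stops.

Devos, Walraevens, Fiems and Bruneel [8] found a queueing system with such a finite solution. Two queues receive independent Bernoulli arrivals, and in each slot a server picks one of them at random, whether or not it is empty. The equilibrium distribution has three product-form terms. We call this system the *alternating Bernoulli pair*. Adan and Dimitriou [1] explained the formula by a finite compensation procedure and gave sufficient conditions on the transition probabilities for it to work. They also examined two variants, in which the server may serve both queues or neither. Their conditions fail there, and they argued, by analogy and numerically, that no finite sum exists.

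The example and both variants belong to one family: queues with independent inputs, coupled only through a random schedule. We ask which members of this family admit a finite sum of product forms, when the number of queues, the arrival laws and the law of the schedule are all free. Since Poisson arrivals already give non-geometric marginals, we also allow the factors to be arbitrary sequences. The question is then whether the equilibrium distribution has finite rank.

The closest general results concern small steps or diffusions. Fayolle, Iasnogorodski and Malyshev [12] study rational solutions for nearest-neighbour walks in the quarter plane. Chen, Boucherie and Goseling [6] show that the terms of a finite geometric sum must be pairwise coupled, and use this to test a given walk. Finiteness of the group of a small-step walk is studied in [10, 11]. For reflected Brownian motion in a wedge, Dieker and Moriarty [9] characterize sums of exponentials, and any odd number of terms occurs. For coupled queues with batch arrivals, Bruneel and Devos [4, 5] construct solvable families of joint arrival laws. We are not aware of a converse that covers arbitrary arrival laws, arbitrary factors, or more than two such queues.

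**Contribution.** For stable systems with independent arrival streams and at most one service per queue per slot, we determine when the equilibrium generating function is rational, and when it is meromorphic. No tail assumption is made. The only coupling that can occur is the alternating Bernoulli pair. We obtain the same classification for finite rank, except when some arrival generating function $A$ is algebraic, nonlinear, and satisfies $A(z)<z$ at every $z>1$ where it converges. That case is left open. Outside it, the equilibrium matrix of two queues has rank $1$, $2$ or $\infty$.

Section 2 describes the model and proves the classification, first for two queues and then in general (Theorem 11). Section 3 applies it to queueing examples, including the two variants in [1]. Section 4 discusses the assumptions.

## 2 The model and the equilibrium equations

The vector of queue lengths evolves in $\mathbb Z_+^N$ according to
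$$Q(t+1)=(Q(t)-S(t))^+ +X(t),$$
where the pairs $(S(t),X(t))$ are i.i.d. copies of $(S,X)$. The *schedule* $S$ has an arbitrary law on $\{0,1\}^N$. The arrival counts $X_1,\dots,X_N\in\mathbb Z_+$ and the vector $S$ are mutually independent. Let $A_i(z)=\mathbb E z^{X_i}$, with radius of convergence $R_i$. Put $\lambda_i=\mathbb EX_i$ and $a_i=\mathbb P(S_i=1)$, and write $\bar a=1-a$.

**Assumption:** $0<\lambda_i<a_i$ for all $i$.

In particular $A_i(0)>0$. The contents after service, $V=(Q-S)^+$, follow the Lindley recursion $v\mapsto(v+X-S)^+$. By Loynes' argument [14], this chain converges in law from every initial state to its unique stationary law $\nu$. Writing $\hat\mu$ for the generating function of a measure $\mu$, the equilibrium distribution $\pi$ of $Q$ has generating function
$$\Pi(z)=\hat\nu(z)\prod_iA_i(z_i).\tag{1}$$

We call $\Pi$ *meromorphic* if it is a quotient of two entire functions on $\mathbb C^N$. If $\pi$ is a finite sum of geometric product forms in the interior and on each boundary face, as in [1], then $\Pi$ is rational, and hence meromorphic. The *rank* of $\pi$ is the least $r\le\infty$ such that
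$$\pi(m)=\sum_{k=1}^r\prod_{i=1}^Nu_{k,i}(m_i),\qquad m\in\mathbb Z_+^N,$$
for some complex sequences $u_{k,i}$.

**Condition S:** The queues can be partitioned into blocks of size one or two such that

1. the subvectors of $S$ belonging to the blocks are mutually independent;
2. every block $\{i,j\}$ of size two is an alternating Bernoulli pair, that is, $S_i+S_j=1$ and $X_i,X_j\le1$ almost surely.

We say that $A_i$ is of *Cramér type* if it is linear, or if $z\le A_i(z)<\infty$ for some $z>1$. We call it *exceptional* if it is algebraic over $\mathbb C(z)$ and not of Cramér type. A meromorphic $A_i$ is entire or, by Pringsheim's theorem, has a pole at $R_i>1$. In both cases it tends to infinity as $z\uparrow R_i$ and is of Cramér type. So rational generating functions are never exceptional, and by definition neither are transcendental ones.

Any subset of the queues forms a system of the same kind, which we call a *subsystem*.

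**Lemma 1.** *The laws $\pi$ and $\nu$ have the same rank. If it is finite, both are finite sums of products of summable sequences. Finite rank of $\pi$, and rationality or meromorphy of $\Pi$, pass to subsystems.*

**Proof.** The first claim follows from (1), since each $A_i$ is an invertible formal power series. For a summable array of finite rank, let $E_i$ be the span of the sequences obtained by fixing all coordinates but the $i$th. Each $E_i$ is a finite-dimensional space of summable sequences, and the array lies in $E_1\otimes\dots\otimes E_N$. Summing over a coordinate therefore preserves finite rank.

For the remaining claim we use the following fact, with $r=1$.

(R) *Let $M(z',z)$ satisfy $P_2M=P_1$, with $P_1,P_2$ entire and $P_2\not\equiv0$. If $M(z',z)$ has a finite limit as $z\uparrow r$ for every $z'$ in the open unit polydisc, then the limit is meromorphic. It is rational if $P_1,P_2$ are polynomials.*

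To see this, cancel common powers of $z-r$. If $P_2(\cdot,r)$ vanished identically, so would $P_1(\cdot,r)$. Hence the limit is $P_1(\cdot,r)/P_2(\cdot,r)$. ∎

For a summable complex measure $\mu$ on $\mathbb Z_+^N$, define
$$G_\mu(z)=\hat\mu(z)\prod_i\frac{z_i}{1-z_i},\qquad \Phi(z)=\mathbb E\prod_iz_i^{X_i-S_i},\qquad K=\Phi-1,$$
and put $G=G_\nu$. The product $KG_\mu$ is analytic in the open unit polydisc. The equilibrium equations take the following form.

**Lemma 2.** *We have $\partial_1\cdots\partial_N(KG_\mu)=0$ if and only if $\mu$ is a multiple of $\nu$.*

**Proof.** Let $\tilde\mu$ be the convolution of $\mu$ with the law of $X-S$. Write $\mu(\le m)$ for the mass of $\{n:n\le m\}$. Then
$$G_\mu=\sum_{m\ge \mathbf 0}\mu(\le m)z^{m+\mathbf 1},\qquad \Phi G_\mu=\sum_{m\ge-\mathbf 1}\tilde\mu(\le m)z^{m+\mathbf 1}.\tag{2}$$
For $m\ge\mathbf 0$ we have $\tilde\mu(\le m)=(\mu P)(\le m)$, where $P$ is the Lindley transition matrix. So the derivative vanishes exactly when $\mu P=\mu$. In that case $\mu=\mu P^t\to\mu(\mathbb Z_+^N)\,\nu$ by dominated convergence. ∎

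Put
$$\phi_i(z)=A_i(z)(\bar a_i+a_i/z),\qquad \psi_i(z)=A_i(z)(1-1/z).$$
Since $S_i\in\{0,1\}$,
$$A_i(z)z^{-S_i}=\phi_i(z)-(S_i-a_i)\psi_i(z).\tag{3}$$
We also have $A_i=\phi_i+a_i\psi_i$ and $A_i/z=\phi_i-\bar a_i\psi_i$, so that $\mathbb C(\phi_i,\psi_i)=\mathbb C(z,A_i)$.

Let $Z=Q-S$ in equilibrium, and let $\nu_i$ be the $i$th marginal of $\nu$. For queue $i$ alone, (2) gives $(\phi_i-1)G_{\nu_i}=\mathbb P(Z_i=-1)$. Letting $z\uparrow1$ shows that this constant is $a_i-\lambda_i$. Thus
$$G_{\nu_i}(z)=\frac{a_i-\lambda_i}{\phi_i(z)-1},\qquad \Pi_i(z):=\mathbb Ez^{Q_i}=\frac{(a_i-\lambda_i)(1-z)A_i(z)}{(a_i+\bar a_iz)A_i(z)-z}.\tag{4}$$
Solving for $A_i$ shows that $\Pi_i$ is rational, or meromorphic, exactly when $A_i$ is.

The next proposition is the known solution of [8, 1], observed after service. We include a short verification by a six-term reflection formula of Karlin–McGregor type [13].

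**Proposition 3.** *For an alternating Bernoulli pair, let $\rho_i=\bar a_i\lambda_i/(a_i\bar\lambda_i)$ and $\rho=\rho_1\rho_2$. Then*
$$\nu(m,n)=(1-\rho)\big[(1-\rho_1)\rho_1^m\rho^n+(1-\rho_2)\rho^m\rho_2^n-(1-\rho)\rho^{m+n}\big].$$
*In particular, $\Pi$ is rational and $\pi$ has rank two.*

**Proof.** The stated measure gives $[0,m)\times[0,n)$ the mass
$$F(m,n)=1-\rho_1^m-\rho_2^n+\rho_1^m\rho^n+\rho^m\rho_2^n-\rho^{m+n}.$$
This vanishes on both axes and tends to $1$ as $m,n\to\infty$. Here $\Phi(x,y)=(\bar\lambda_1+\lambda_1x)(\bar\lambda_2+\lambda_2y)(a_1/x+a_2/y)$. Substitution shows that each of the six terms $\gamma^m\delta^n$ satisfies $\Phi(1/\gamma,1/\delta)=1$. Hence $F(m,n)=\mathbb EF((m,n)-X+S)$ for $m,n\ge1$, which is the condition of Lemma 2. The rank is two because $\rho\ne\rho_1,\rho_2$. ∎

We need some properties of a single queue, whose index we omit.

**Lemma 4.** *Let $A$ be of Cramér type and $a<1$. On $(1,R)$ put $h=(A-1)/\psi$.*

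1. *We have $\phi-1=(h-a)\psi$, and $h$ takes every value in $(\lambda,1)$.*
2. *The function $A(1-h)$ is constant if $A$ is linear, and strictly decreasing otherwise.*
3. *The equation $\phi=1$ has exactly two roots in $(0,R)$, namely $1$ and some $\tau>1$. Both are simple, and $0<\psi(\tau)<1/\bar a$.*
4. *The series $\hat\nu(z)$ converges for $|z|<\tau$ and is $O(1/(\tau-z))$ as $z\uparrow\tau$.*

**Proof.** The identity in part 1 follows from $\phi=A-a\psi$. Moreover,
$$A(z)(1-h(z))=\frac{z-A(z)}{z-1}=1-\sum_{k\ge0}\mathbb P(X>k)z^k,$$
which proves part 2. We have $h(1+)=\lambda$. If $A$ is linear, then $h(z)\to1$ as $z\to\infty$. Otherwise $h(z_0)\ge1$ at a point with $1<z_0\le A(z_0)<\infty$. Continuity completes part 1.

Choose $\tau$ with $h(\tau)=a$. Part 3 follows from the strict convexity of $s\mapsto\phi(e^s)$ and from $1-\bar a\psi(\tau)=A(\tau)/\tau>0$. Part 4 follows from (4) and Pringsheim's theorem. ∎

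### 2.1 The compensation procedure for two queues

Let $N=2$ and $s_{jk}=\mathbb P(S=(j,k))$, and put
$$c=\operatorname{Cov}(S_1,S_2)=s_{00}s_{11}-s_{10}s_{01}.$$
If $c=0$, the queues are independent. **In this subsection we assume $c\ne0$**, which implies $a_1,a_2<1$. By (3),
$$K(x,y)=\phi_1(x)\phi_2(y)+c\,\psi_1(x)\psi_2(y)-1.\tag{5}$$
By (2),
$$K(x,y)G(x,y)=f(x)+g(y),\tag{6}$$
where
$$f(x)=\frac{\mathbb E[x^{Z_1+1};Z_2=-1]}{1-x},\qquad g(y)=\frac{\mathbb E[y^{Z_2+1};Z_1=-1]}{1-y}-\mathbb P(Z_1=Z_2=-1).$$
Let
$$\mathcal C=\{(x,y)\in(0,R_1)\times(0,R_2):K(x,y)=0\}.$$
A point of $\mathcal C$ represents the product form $x^{-m}y^{-n}$. A compensation step moves horizontally or vertically to another point of $\mathcal C$. As in [7, 12], we follow these steps through the poles of $f$ and $g$. The argument has three parts.

1. We start compensating from both boundaries and locate the point where the two chains would have to meet. For $c<0$, it lies on or outside $\mathcal C$, and on $\mathcal C$ only for the alternating Bernoulli pair (Lemma 5).
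2. If the chains miss each other, or if $c>0$, compensation produces a term that decays more slowly than a marginal allows (Proposition 6).
3. Meromorphy and finite rank each provide the analytic continuation needed in part 2 (Lemmas 7 and 8).

**Lemma 5.** (The third term) *Let $A_1,A_2$ be of Cramér type and $c<0$. There are $\sigma_i\in(\tau_i,R_i)$ with $K(\sigma_1,\tau_2)=K(\tau_1,\sigma_2)=0$, and*
$$K(\sigma_1,\sigma_2)\ge0.$$
*Equality holds if and only if the system is an alternating Bernoulli pair.*

**Proof.** Put $\kappa=-c$, $p=\psi_1(\tau_1)$ and $q=\psi_2(\tau_2)$. Then
$$s_{11}=a_1a_2-\kappa,\quad s_{00}=\bar a_1\bar a_2-\kappa,\quad s_{10}=a_1\bar a_2+\kappa,\quad s_{01}=\bar a_1a_2+\kappa.$$
By (5) and Lemma 4,
$$K(x,\tau_2)=(h_1(x)-a_1-\kappa q)\,\psi_1(x),\qquad 1<x<R_1.$$
Since $\kappa\le\bar a_1\bar a_2$ and $0<q<1/\bar a_2$, we have $a_1<a_1+\kappa q<1$. So $h_1(\sigma_1)=a_1+\kappa q$ for some $\sigma_1\in(1,R_1)$. As $\phi_1(\sigma_1)>1$, we have $\sigma_1>\tau_1$. The point $\sigma_2$ is found symmetrically.

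Let $p'=\psi_1(\sigma_1)$ and $q'=\psi_2(\sigma_2)$, both positive. Then $\phi_1(\sigma_1)=1+\kappa qp'$ and $\phi_2(\sigma_2)=1+\kappa pq'$, so
$$K(\sigma_1,\sigma_2)=\kappa p'q'\Big(\frac p{p'}+\frac q{q'}+\kappa pq-1\Big).\tag{7}$$
We compare the values of $A_1(1-h_1)$ at $\sigma_1$ and $\tau_1$, using $A_1=1+h_1\psi_1$. Lemma 4 gives
$$\big(1+(a_1+\kappa q)p'\big)(\bar a_1-\kappa q)\le(1+a_1p)\,\bar a_1.$$
With $v_i=a_i\bar a_i$ and $d_i=\bar a_i-a_i$, this inequality and its counterpart for queue 2 read
$$\frac p{p'}\ge\frac{p(v_1+d_1\kappa q-\kappa^2q^2)}{v_1p+\kappa q},\qquad \frac q{q'}\ge\frac{q(v_2+d_2\kappa p-\kappa^2p^2)}{v_2q+\kappa p}.\tag{8}$$
Both are equalities exactly when $A_1$ and $A_2$ are linear. Inserting (8) in (7) and collecting terms, we obtain
$$K(\sigma_1,\sigma_2)\ge\frac{\kappa\,p\,q\,p'q'\,B(p,q)}{(v_1p+\kappa q)(v_2q+\kappa p)},$$
where
$$B(p,q)=(v_1v_2-\kappa^2)(1+\kappa pq)+\kappa(d_2v_1+d_1\kappa)p+\kappa(d_1v_2+d_2\kappa)q.$$

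The polynomial $B$ is affine in each variable, and $(p,q)$ is an interior point of $[0,1/\bar a_1]\times[0,1/\bar a_2]$. Hence $B(p,q)$ is an average, with positive weights, of the four corner values
$$B(0,0)=(s_{00}+\kappa)(s_{11}+\kappa)-\kappa^2,\qquad B\Big(\frac1{\bar a_1},\frac1{\bar a_2}\Big)=\frac{s_{00}s_{10}s_{01}}{\bar a_1\bar a_2},$$
$$B\Big(\frac1{\bar a_1},0\Big)=\frac{a_1}{\bar a_1}s_{00}s_{01},\qquad B\Big(0,\frac1{\bar a_2}\Big)=\frac{a_2}{\bar a_2}s_{00}s_{10}.$$
These are nonnegative. They all vanish exactly when $s_{00}=s_{11}=0$, that is, when $S_1+S_2=1$. ∎

The following property allows poles to be passed along the whole of $\mathcal C$.

**Condition M:** The functions $f$ and $g$ extend meromorphically to $|x|<R_1$ and $|y|<R_2$, and $f(x)+g(y)=0$ at all but countably many points of $\mathcal C$.

**Proposition 6.** *If $A_1,A_2$ are of Cramér type and Condition M holds, then the system is an alternating Bernoulli pair.*

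**Proof.** The function $K(e^s,e^t)$ is convex, is strictly convex in each variable, and takes negative values. So its gradient does not vanish on its zero set. Thus $\mathcal C$ is a smooth real-analytic curve, and it meets each horizontal or vertical line at most twice. Also, $K(x,y)\to\infty$ as $y\downarrow0$. We record three facts.

(a) *If $(x_0,y_0)\in\mathcal C$, then $f$ has a pole at $x_0$ exactly when $g$ has a pole at $y_0$.* Indeed, $f(x)=-g(y)$ along a local parametrization of $\mathcal C$, in which neither coordinate is constant.

(b) *If in addition $g$ has a simple pole at $y_0$, then $\partial_yK(x_0,y_0)\ne0$.* Otherwise $\mathcal C$ is locally a graph $x(y)=x_0+O((y-y_0)^2)$, and the pole of $g(y)=-f(x(y))$ has order at least two.

(c) *The only poles of $f$ in $(0,\tau_1]$ are $1$ and $\tau_1$, and both are simple. The same holds for $g$ and $\tau_2$.* The series $(1-x)f(x)$ is dominated coefficientwise by $\mathbb Ex^{Z_1+1}=x\phi_1(x)\hat\nu_1(x)$, and it equals $a_2-\lambda_2>0$ at $x=1$. By Lemma 4, $f$ has a simple pole at $1$, no other pole in $(0,\tau_1)$, and at most a simple pole at $\tau_1$. The same reasoning applies to $g$. The poles at $\tau_1$ and $\tau_2$ are present by (a), since $(\tau_1,1)$ and $(1,\tau_2)$ lie on $\mathcal C$.

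Suppose that $c>0$. The function $K(\tau_1,\cdot)$ is positive near $0$, and by (5) it is positive at $\tau_2$. By (b), its zero at $1$ is simple. It therefore has another zero in $(0,\tau_2)$. By (a) this is a pole of $g$, contradicting (c).

Hence $c<0$. If the system is not an alternating Bernoulli pair, then $K(\sigma_1,\sigma_2)>0$ by Lemma 5. Since $(\sigma_1,\tau_2)\in\mathcal C$, the function $f$ has a pole at $\sigma_1$. The function $K(\sigma_1,\cdot)$ is positive near $0$ and at $\sigma_2$, and its zero at $\tau_2$ is simple. So it has another zero $y_*\in(0,\sigma_2)$, which is a pole of $g$.

Now $y_*\ne1$, because $K(\sigma_1,1)=\phi_1(\sigma_1)-1>0$. By (c), it follows that $\tau_2<y_*<\sigma_2$. The zeros of $K(\tau_1,\cdot)$ are $1$ and $\sigma_2$, so
$$K(\tau_1,y_*)<0<\phi_2(y_*)-1=K(1,y_*).$$
Thus $(x_*,y_*)\in\mathcal C$ for some $x_*\in(1,\tau_1)$. Then $x_*$ is a pole of $f$, again contradicting (c). ∎

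**Lemma 7.** *If $\Pi$ is meromorphic, then $A_1,A_2$ are of Cramér type and Condition M holds.*

**Proof.** By Lemma 1 and (4), each $A_i$ is meromorphic. So it is of Cramér type, and $\phi_i\to\infty$ at both ends of $(0,R_i)$. By (1), $KG$ is meromorphic on $\mathbb C^2$. Restricting (6) to the axes shows that $f$ and $g$ are meromorphic on $\mathbb C$.

Both $A_i(z)$ and $A_i(z)/z$ are bounded below on $(0,R_i)$ by some $\varepsilon>0$. Therefore $\Phi(x,y)\ge\varepsilon\max(\phi_1(x),\phi_2(y))$. In logarithmic coordinates, $\{K\le0\}$ is then a compact convex set with boundary $\mathcal C$, so $\mathcal C$ is connected.

By Lemma 4 and the Cauchy–Schwarz inequality, $\hat\nu$ converges for $|x|<\sqrt{\tau_1}$, $|y|<\sqrt{\tau_2}$. Hence (6) gives $f(x)+g(y)=0$ on a punctured arc of $\mathcal C$ around $(1,1)$. This identity continues analytically along $\mathcal C$. ∎

Finite rank gives no such continuation directly, since the factors are arbitrary. Relations $f(x)+g(y)=0$ on a kernel curve are familiar from Tutte's invariant method [3]. Here the curve is not known to be algebraic, and we prove that it is.

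**Lemma 8.** *If $\pi$ has finite rank, then $A_1,A_2$ are algebraic and Condition M holds.*

**Proof.** By Lemma 1, $G=\sum_{k=1}^rf_k(x)g_k(y)$, with factors analytic in the unit disc. Let $\mathcal A_1$ be the $\mathbb C$-algebra generated by $\phi_1,\psi_1,f$ and the $f_k$. Define $\mathcal A_2$ likewise. These are finitely generated integral domains, so they are the coordinate rings of irreducible affine varieties $Y_1,Y_2$.

The natural map from $\mathcal A_1\otimes\mathcal A_2$ to functions of $(x,y)$ is injective. Hence (6) holds on all of $Y_1\times Y_2$. Define morphisms $e_i:Y_i\to\mathbb C^2$ by $e_1=(\phi_1,c\psi_1)$ and $e_2=(\phi_2,\psi_2)$. With the bilinear dot product, (5) and (6) give
$$e_1(\xi)\cdot e_2(\eta)=1\ \Longrightarrow\ f(\xi)+g(\eta)=0\qquad(\xi\in Y_1,\ \eta\in Y_2).\tag{9}$$

Let $\Gamma_i$ be the Zariski closure of $e_i(Y_i)$, and let $\Gamma_i^0\subset e_i(Y_i)$ be a dense Zariski-open subset of $\Gamma_i$. The variety $\Gamma_i$ is an irreducible curve if $A_i$ is algebraic, and is $\mathbb C^2$ otherwise. It is not contained in a line, because $1$, $A_i$ and $A_i/z$ are linearly independent.

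For $u\in\mathbb C^2$ write $u^\perp=\{w:u\cdot w=1\}$. We use the following observation.

(O) *If $C^0$ is a cofinite subset of a plane algebraic curve, then $u^\perp$ meets $C^0$ for all $u$ outside a finite union of lines.*

Indeed, for $u\neq0$ the projective closures of $u^\perp$ and of the curve meet. Each of the finitely many projective points omitted from $C^0$ lies on the closure of $u^\perp$ only if $u$ satisfies a nontrivial affine equation.

Apply (O) to a cofinite subset of a curve, chosen inside $\Gamma_2^0$. For $u$ in a dense open subset of $\Gamma_1$, there is then an $\eta$ with $u\cdot e_2(\eta)=1$. By (9), $f$ is constant on the fibre $e_1^{-1}(u)$. In characteristic zero, a function that is constant on the general fibres of a dominant morphism is the pullback of a rational function. Thus $f=\tilde f\circ e_1$, and likewise $g=\tilde g\circ e_2$. After shrinking the sets $\Gamma_i^0$, the functions $\tilde f,\tilde g$ are regular on them, and
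$$\tilde f(u)+\tilde g(w)=0\qquad(u\in\Gamma_1^0,\ w\in\Gamma_2^0,\ u\cdot w=1).\tag{10}$$

Suppose that $A_1$ is transcendental, so that $\Gamma_1=\mathbb C^2$. By (O), there is $w_0\in\Gamma_2^0$ for which $C^0=w_0^\perp\cap\Gamma_1^0$ is nonempty. This set is then cofinite in the line $w_0^\perp$. By (O) again, $w^\perp$ meets $C^0$ for all $w$ in a dense open subset of $\Gamma_2^0$. For these $w$, (10) gives $\tilde g(w)=\tilde g(w_0)$. So $g$ is constant, although $g(y)\to\infty$ as $y\uparrow1$. Hence $A_1$ is algebraic, and by symmetry so is $A_2$.

We have shown that $f\in\mathbb C(x,A_1)$ and $g\in\mathbb C(y,A_2)$, which gives the meromorphic extensions. The map $x\mapsto(\phi_1(x),c\psi_1(x))$ sends $(0,R_1)$ into $\Gamma_1$ by analytic continuation. It is injective, because its value determines $A_1(x)$ and $A_1(x)/x$. The same holds for queue 2, and both sets $\Gamma_i\setminus\Gamma_i^0$ are finite. Since $\mathcal C$ meets each horizontal or vertical line at most twice, (10) gives $f(x)+g(y)=0$ at all but finitely many points of $\mathcal C$. ∎

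Combining Proposition 6 with Lemmas 7 and 8 gives the result for two queues.

**Theorem 9.** *Let $N=2$ and $\operatorname{Cov}(S_1,S_2)\ne0$, and suppose that the system is not an alternating Bernoulli pair. Then $\Pi$ is not meromorphic. Moreover, $\pi$ has infinite rank if neither $A_i$ is exceptional, or if at least one $A_i$ is transcendental.*

### 2.2 More than two queues

Theorem 9 controls every pair of queues, but a schedule can be pairwise independent without being independent. Call $S$ *minimally dependent* if its components are not independent, while those of every proper subvector are. Then $0<a_i<1$ for all $i$. For $\{0,1\}$-valued variables, minimal dependence means that $\mathbb E\prod_{i\in J}(S_i-a_i)$ vanishes for every nonempty proper subset $J$, but not for the full set.

We remove one queue at a time by tilting the schedule. Write $S=(S',S_N)$. For $0<p<1/\bar a_N$, let the *$p$-reduced system* consist of queues $1,\dots,N-1$, with unchanged arrivals and with schedule law
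$$\mathbb P^{(p)}(s')=\mathbb E\big[1-(S_N-a_N)p\,;\ S'=s'\big].\tag{11}$$

**Lemma 10.** (Reduction step) *Let $N\ge3$ and let $S$ be minimally dependent. Then the law (11) is minimally dependent, has means $a_1,\dots,a_{N-1}$, and charges every point of $\{0,1\}^{N-1}$. Moreover:*

1. *If $\pi$ has finite rank and $A_N$ is not exceptional, then some $p$-reduced system has an equilibrium distribution of finite rank.*
2. *If $\Pi$ is meromorphic, then some $p$-reduced system has a meromorphic generating function.*

**Proof.** The weight in (11) is positive, has mean one, and is independent of every proper subvector of $S'$. Those subvectors therefore keep their laws. The support remains that of $S'$, which is all of $\{0,1\}^{N-1}$. Finally,
$$\mathbb E^{(p)}\prod_{i<N}(S_i-a_i)=-p\,\mathbb E\prod_{i\le N}(S_i-a_i)\ne0.$$
This proves the first assertion.

Write the variables as $(z',z)$. By (3),
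$$K(z',z)=\phi_N(z)\Phi_0(z')+\psi_N(z)\Phi_1(z')-1$$
for functions $\Phi_0,\Phi_1$ such that $K^{(p)}=\Phi_0+p\Phi_1-1$ is the kernel of the $p$-reduced system. Let $\nu^{(p)}$ be its stationary law after service, and put $D=\partial_1\cdots\partial_{N-1}$. By Lemma 2,
$$D(KG)(z',z)=C(z')\tag{12}$$
does not depend on $z$.

*Part 1.* By Lemma 1, we can write $\nu=\sum_{k=1}^r\mu_k\otimes\theta_k$. Here the $\theta_k$ are summable sequences, and the $\mu_k$ are linearly independent summable measures of finite rank on $\mathbb Z_+^{N-1}$. Put $g_k=G_{\theta_k}$, and consider the field $\mathbb F=\mathbb C(\phi_N,\psi_N,g_1,\dots,g_r)$ of meromorphic functions on the unit disc.

We construct a $\mathbb C$-embedding $\iota$ of $\mathbb F$ into the field of formal Puiseux series in $t$ such that
$$\iota\phi_N=1+O(t),\qquad \iota\psi_N=p+O(t),\qquad 0<p<1/\bar a_N.$$
If $A_N$ is of Cramér type, define $\iota$ on $\mathbb C(\phi_N,\psi_N)$ by Taylor expansion at $\tau_N$, so that $p=\psi_N(\tau_N)$. Otherwise $A_N$ is transcendental, and $\phi_N,\psi_N$ are algebraically independent. We then set $\iota\phi_N=1+t$ and $\iota\psi_N=e^t$, so that $p=1$. In both cases $\iota$ extends to $\mathbb F$, because the Puiseux field is algebraically closed and has infinite transcendence degree over $\mathbb C$.

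By (4), $1/(\phi_N-1)$ is a linear combination of the $g_k$. Hence the least order in $t$ among the series $\iota g_k$ is negative. Call it $-\ell$, and let $b_k$ be the coefficient of $t^{-\ell}$ in $\iota g_k$. For each fixed $z'$, equation (12) is the relation
$$\sum_k\big[D(\Phi_0G_{\mu_k})\,\phi_N+D(\Phi_1G_{\mu_k})\,\psi_N-DG_{\mu_k}\big]\,g_k=C(z')$$
in $\mathbb F$, with complex coefficients. Apply $\iota$ and take the coefficient of $t^{-\ell}$. This gives
$$D(K^{(p)}G_\mu)=0,\qquad \mu=\sum_kb_k\mu_k\ne0.$$
By Lemma 2, $\mu$ is a nonzero multiple of $\nu^{(p)}$. Hence $\nu^{(p)}$ has finite rank.

*Part 2.* All $A_i$ are meromorphic by Lemma 1 and (4), so $\hat\nu$ is meromorphic and $\tau_N$ exists. Take $p=\psi_N(\tau_N)$. For $0<z<\tau_N$, let $\mu_z$ be the probability measure with
$$\hat\mu_z(z')=\hat\nu(z',z)/\hat\nu_N(z).$$
By (4) and (12),
$$D\big(K(\cdot,z)G_{\mu_z}\big)(z')=C(z')\,\frac{\phi_N(z)-1}{a_N-\lambda_N}.$$
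This holds for $z<1$, and by analyticity for $z<\tau_N$.

Since $N\ge3$, queue $N$ is independent of each other single queue. So the one-dimensional marginals of $\mu_z$ do not depend on $z$, and the family $(\mu_z)$ is tight. Every limit point $\mu$ as $z\uparrow\tau_N$ satisfies $D(K^{(p)}G_\mu)=0$, and therefore equals $\nu^{(p)}$. Thus $\hat\mu_z\to\hat\nu^{(p)}$, and $\hat\nu^{(p)}$ is meromorphic by (R). The claim follows from (1). ∎

**Theorem 11.** (Main result) *Consider $N$ queues with mutually independent arrival streams and an i.i.d. schedule in $\{0,1\}^N$ independent of the arrivals, where $0<\lambda_i<a_i$ for all $i$.*

1. *The generating function $\Pi$ is rational if and only if Condition S holds and every $A_i$ is rational. The same equivalence holds with "meromorphic" in place of "rational".*
2. *If no $A_i$ is exceptional, then $\pi$ has finite rank if and only if Condition S holds.*

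*Under Condition S with $k$ blocks of size two, the rank of $\pi$ is $2^k$.*

**Proof.** Under Condition S the blocks evolve independently, so $\pi$ is the product of their equilibrium distributions. Sufficiency follows from (4) and Proposition 3. The rank is at most $2^k$. Grouping the first queue of every pair against all other queues gives a matrix of rank $2^k$, so the rank is exactly $2^k$.

Conversely, suppose that $\Pi$ is meromorphic, or that $\pi$ has finite rank and no $A_i$ is exceptional. The assertions about the $A_i$ in part 1 follow from Lemma 1 and (4). It remains to prove Condition S.

Let $J$ index a minimally dependent subvector of $S$. By Lemma 1, the subsystem $J$ inherits our hypothesis. If $|J|\ge3$, repeated use of Lemma 10 gives a two-queue system that still satisfies the hypothesis. Its schedule is dependent and takes all four values, contradicting Theorem 9. So $|J|=2$, and by the same theorem $J$ is an alternating Bernoulli pair.

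These pairs are disjoint. Indeed, if $S_i+S_j=S_i+S_l=1$ with $j\ne l$, then $S_j=S_l$, and $\{j,l\}$ would be a dependent pair that does not alternate. Now delete one index from each pair. The remaining components of $S$ contain no minimally dependent subvector, so they are independent. Each deleted component is a function of its partner. This is Condition S. ∎

## 3 Queueing examples

Throughout this section, $0<\lambda_i<a_i$ for all $i$.

### 3.1 The alternating server with batch arrivals

Let $N=2$ and $S_1+S_2=1$, as in [8], and suppose that one queue can receive two or more jobs in a slot. Then $\pi$ is not a finite sum of geometric product forms, however small the probability of such a batch.

If both arrival laws are non-exceptional, $\pi$ also has infinite rank. This covers bounded, geometric, discrete phase-type, negative binomial and Poisson batches. If one stream is Poisson, the rank is infinite whatever the other stream is.

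### 3.2 Paired service and false service initiation

The model with paired service in [1, Section 4.2] has Bernoulli arrivals, $s_{00}=0$ and $s_{11},s_{10},s_{01}>0$. The model with false service initiation in [1, Section 4.3] has Bernoulli arrivals, $s_{11}=0$ and $s_{00},s_{10},s_{01}>0$. In both, $c=-s_{10}s_{01}<0$ and the schedule does not alternate.

By Theorem 9, both models have infinite rank for every such choice of stable parameters. This proves the impossibility suggested in [1], for any number of terms and arbitrary factors. It also excludes an infinite compensation series with a meromorphic generating function.

### 3.3 Three or more queues

Suppose that one server picks one of $N\ge3$ queues at random in each slot. Every pair has covariance $-a_ia_j\ne0$, and no pair alternates. So $\Pi$ is not meromorphic for any independent arrival laws. In particular, the three-term solution has no finite analogue for this model, even with Bernoulli arrivals.

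Next let $S_1,S_2$ be independent fair bits, let $S_3=S_1+S_2 \bmod 2$, and take Bernoulli arrivals. Any two queues are independent, so every two-dimensional marginal of $\pi$ has rank one. Nevertheless $\pi$ has infinite rank, by Theorem 11.

## 4 Discussion

A heavy-traffic heuristic, not used in the proofs, explains why three terms is the limit. An integer-valued variable with mean $a\in(0,1)$ has variance at least $a\bar a$, with equality only in the Bernoulli case. At $\lambda_i=a_i$, the increments of two queues therefore have correlation in $[-\frac12,\frac12]$. After decorrelation, the quadrant becomes a wedge with angle in $[\pi/3,2\pi/3]$. The reflection principle requires an angle $\pi/k$, which leaves only $\pi/2$ and $\pi/3$. Lemma 5 is an exact counterpart of the lower bound $\pi/3$, valid at every stable load for arrivals of Cramér type.

Independence of the arrival streams cannot be dropped. The alternating server has a product-form solution for simultaneous Bernoulli arrivals, and also for geometric batches routed at random [1, Sections 3.2 and 3.3]. The restriction $S_i\in\{0,1\}$ enters through (2) and (3), and we make no claim about batch services.

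We have not proved the finite-rank classification for exceptional arrival laws, such as $A(z)=1-\lambda(1-z)+\varepsilon(1-z)^{3/2}$ with small $\varepsilon>0$. Part 1 of Theorem 11 does cover them. By Lemma 8, a counterexample with two queues would need both arrival generating functions to be algebraic. The difficulty is that the compensation chain may pass a branch point of $A_i$, beyond which the positivity used in Lemma 4 is unavailable.
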